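\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\md}{\mathrm d}
\newcommand{\ts}{\bar\theta_\star}
\newcommand{\tin}{\theta^{\mathrm{in}}}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\X}{\mathbf X}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Kinetic Interacting Particles at Nesterov's Rate and Monte Carlo Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum marginal likelihood estimation in latent variable models whose negative joint log-likelihood is $\mu$-strongly convex with an $L$-Lipschitz gradient. With $d_x$ latent variables, the kinetic interacting particle method of Valsecchi Oliva and Akyildiz reaches root mean square error $\varepsilon$ in $\tO(\sqrt{d_x}\,\varepsilon^{-1})$ steps and $\tO(\varepsilon^{-3})$ gradient evaluations. Under the same assumptions, we give a kinetic particle method that needs $\cO(\sqrt{L/\mu}\,\log(1/\varepsilon))$ steps, with the dimensions entering only inside the logarithm. The same run uses $\cO(\varepsilon^{-2})$ gradient evaluations in total, with no factor of $\log(1/\varepsilon)$. The number of steps is that of Nesterov's method on a problem without latent variables, and it is optimal in high dimension. The method solves for the parameter and for whole Langevin trajectories at once, and then applies one multilevel correction.
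\end{abstract}

\section{Introduction}

A latent variable model describes data $y$ through a joint density $p_\theta(x,y)$, where $x\in\R^{d_x}$ is unobserved and $\theta\in\R^{d_\theta}$ is a parameter. Maximum marginal likelihood estimation (MMLE) fits such a model by computing
\[
\ts=\operatorname*{argmin}_{\theta} f(\theta),\qquad f(\theta)=-\log\int e^{-U(\theta,x)}\md x,\qquad U(\theta,x)=-\log p_\theta(x,y).
\]
One can usually evaluate $\nabla U$. The gradient $\nabla f$, however, is an expectation under the posterior $\pi_\theta=p_\theta(\cdot\,|\,y)$ and has to be estimated.

The EM algorithm \cite{dlr} and its Langevin variants \cite{soul} alternate between approximating the posterior and updating $\theta$. Particle methods do both at once. They include particle gradient descent \cite{pgd,caprio}, its momentum version \cite{mpgd}, the interacting particle Langevin algorithm \cite{ipla} and posterior-connection methods \cite{conn}. Our starting point is KIPLMC1, the kinetic method of Valsecchi Oliva and Akyildiz \cite{kiplmc}. For smooth, strongly convex $U$, their Theorem~1 gives error $\varepsilon$ after $\tO(\sqrt{d_x}/\varepsilon)$ steps with $\cO(d_\theta/\varepsilon^2)$ particles.

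A particle method has two costs. A \emph{step} is one batch of evaluations of $\nabla U$, one per particle, at points fixed before the batch. The number of steps is the sequential cost. The \emph{work} is the total number of evaluations. One would like as few steps as convex optimisation needs, and work of the order $\varepsilon^{-2}$ of a Monte Carlo average. We obtain both together.

\medskip\noindent\textbf{Contributions.} Let $\kappa=L/\mu$ be the condition number of $U$.

\medskip\noindent\textbf{(C1)} We build a random approximation of $\nabla f$ from kinetic Langevin chains. It is strongly monotone for every realisation of the noise (Proposition~\ref{p:mono}). Its root and the chains can be computed jointly at Nesterov's rate, however small the time step of the chains (Proposition~\ref{p:solver}). We call this solver the kinetic interacting path algorithm, KIPA1.

\medskip\noindent\textbf{(C2)} Three stages of KIPA1 form our main method, KIPA2. Under the assumptions of \cite{kiplmc}, it reaches error $\varepsilon$ in $\cO(\sqrt\kappa\log(1/\varepsilon))$ steps with work $\cO(\varepsilon^{-2})$ (Theorem~\ref{t:main}). Up to logarithms of the dimension, the dimensional factor in the work is $d_\theta^{2/3}(d_\theta+d_x)^{1/3}$, in place of $d_\theta\sqrt{d_x}$.

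\medskip\noindent\textbf{(C3)} The number of steps cannot be improved in general, even with polynomially many more particles (Theorem~\ref{t:lower}). This part adapts standard arguments from optimisation \cite{nesterov,nem,ws,dg}.

\medskip\noindent\textbf{Relations to existing work.} The strongest competitors come from inserting recent samplers into the framework of \cite{kiplmc}, or into an outer gradient loop. Smoothed Picard Hamiltonian Monte Carlo \cite{sphmc} and its high-accuracy relative \cite{cloud} have dimension exponents $1/6$ and $1/5$. The samplers of \cite{openai,guo} have an arbitrarily small positive exponent. None of these bounds gives a logarithmic number of steps. Parallel Picard samplers \cite{sl,acv,zs} do reach logarithmically or polylogarithmically many rounds, but their bounds are at least linear in $\kappa$ and their width costs a further power of $1/\varepsilon$. We know of no earlier MMLE guarantee that combines the two rates in (C2). Table~\ref{tab} and Remark~\ref{r:limits} give the comparison, including the regimes in which other methods need less work.

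Several ingredients are borrowed. Random quadrature times for kinetic Langevin dynamics are due to Shen and Lee \cite{sl}; see also \cite{bm}. Freezing the noise and iterating on the trajectory is the principle of the parallel samplers above. Our iteration is a form of Nesterov's method \cite{nesterov,tseng}. Acceleration in the presence of an additional monotone or skew-symmetric operator appears in \cite{clo,clw}, and our condition \eqref{e:passive} is a variant of cohypomonotonicity \cite{cp}. Multilevel Monte Carlo \cite{giles} was developed for invariant measures in \cite{gmsvz} and for kinetic samplers in \cite{clpw}; those works estimate expectations under a fixed target. Shifting a small-sample problem by one accurate gradient is a device from distributed estimation \cite{dane,jly}. What we add is a joint treatment of the parameter and the chains in which these tools can be combined without nesting two accelerated loops.

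Section~\ref{s:back} recalls the background, Section~\ref{s:alg} defines the algorithms, and Section~\ref{s:an} states the bounds. The proofs are in the appendix.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_{L^2}=\E[\|Z\|^2]^{1/2}$, $[m]=\{1,\dots,m\}$ and $d=d_\theta+d_x$. The relation $a\lesssim b$ means $a\le Cb$ for an \emph{absolute} constant $C$. The symbol $\tO$ hides logarithmic factors.

\section{Technical Background}\label{s:back}

\subsection{Kinetic Langevin dynamics for the posterior}
For fixed $\theta$ and friction $\gamma>0$, the diffusion
\begin{equation}\label{e:sde}
\md\X_t=\V_t\,\md t,\qquad \md\V_t=-\gamma\V_t\,\md t-\nabla_xU(\theta,\X_t)\,\md t+\sqrt{2\gamma}\,\md\mathbf B_t
\end{equation}
preserves $\pi_\theta\otimes\mathcal N(0,I)$ \cite{pav}. It therefore has a stationary version indexed by $t\in\R$. Without the force, the stationary velocity is the Ornstein--Uhlenbeck process
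\begin{equation}\label{e:ou}
\W_t=\sqrt{2\gamma}\int_{-\infty}^te^{-\gamma(t-s)}\md\mathbf B_s .
\end{equation}
The law of $\W$ does not depend on $\theta$. Together with its time integral it is a Gaussian Markov process, so it can be sampled exactly at finitely many times.

\subsection{MMLE via KIPLMC1}
KIPLMC1 discretises, with step-size $\eta$, a kinetic diffusion whose positions have the invariant density
\begin{equation}\label{e:gibbs}
\Pi_N(\theta,x_1,\dots,x_N)\propto\exp\Big(-\sum_{i=1}^NU(\theta,x_i)\Big).
\end{equation}
For $\gamma\ge\sqrt{\mu+L}$ and $\eta\le\mu/(4\gamma L)$, the bound of \cite[Theorem~1]{kiplmc} reads
\[
\|\theta_n-\ts\|_{L^2}\le C_1\Big(1-\frac{3\mu\eta}{4\gamma}\Big)^n+\sqrt2\,\kappa\eta\sqrt{d_x+\frac{d_\theta}N}+\sqrt{\frac{d_\theta}{\mu N}},
\]
where $C_1$ measures the initial error. This leads to $N\asymp d_\theta/(\mu\varepsilon^2)$ and $n=\tO(\kappa^2+\kappa^{3/2}\sqrt{d_x/\mu}\,/\varepsilon)$. The cost arises because $\eta$ controls both the bias and the rate of convergence, and because every particle is simulated at the finest resolution. We remove these two features in turn.

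\section{Kinetic Interacting Path Algorithms}\label{s:alg}

Fix any initial point $(\tin,\xin)$. With $\mu$ and $L$ as in Section~\ref{s:ass}, set
\[
\gamma=10\sqrt L,\qquad \beta=\frac{\mu}{12\gamma},\qquad \lambda=\sqrt{\mu L},\qquad \tau=\frac1{2\sqrt\kappa},\qquad
R=\sqrt{\frac{d_x}\mu}+\frac{\|\nabla U(\tin,\xin)\|}{\mu}.
\]

\subsection{Randomised kinetic chains}
Take $h\in(0,1]$ and $m\in\mathbb N$. Put $\eta=h/\gamma$ and $T=m\eta$, and suppose that $\beta T\ge1$. Divide $[-T,0]$ into cells $I_j=[s_{j-1},s_j]$, where $s_j=-T+j\eta$. A \emph{chain} consists of a path $\W$ as in \eqref{e:ou} and of times $t_j$, uniform in $I_j$, that are independent of each other and of $\W$. Define
\[
Y_j=\xin+\int_{-T}^{t_j}\W_s\,\md s,\qquad
(KG)_j=\frac\eta\gamma\sum_{l<j}\big(1-e^{-\gamma(t_j-t_l)}\big)G_l,\qquad
w_j=\frac{e^{\beta s_j}}{\sum_{l=1}^me^{\beta s_l}},
\]
for $j\in[m]$ and $G\in(\R^{d_x})^m$. The positions of the chain at parameter $\theta$, and its estimate of $\nabla f(\theta)$, are
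\begin{equation}\label{e:chain}
X(\theta)=Y-K\big(\nabla_xU(\theta,X_j(\theta))\big)_{j\in[m]},\qquad
g(\theta)=\sum_{j=1}^mw_j\nabla_\theta U(\theta,X_j(\theta)).
\end{equation}
The operator $K$ is strictly lower triangular, so $X(\theta)$ is well defined. It discretises \eqref{e:sde} by applying the force as an impulse at each time $t_j$. We write $\langle G,G'\rangle_w=\sum_jw_j\langle G_j,G'_j\rangle$, with norm $\|\cdot\|_w$.

For $M$ independent chains we add a superscript $i\in[M]$, put $\hat g=M^{-1}\sum_ig^i$, and average $\langle\cdot,\cdot\rangle_w$ over $i$. Each of the $Mm$ positions is a particle.

\subsection{An accelerated solver (KIPA1)}
Evaluating \eqref{e:chain} in time order would take $m$ steps for a single value of $\theta$. Algorithm~\ref{a:1} instead moves all particles together. In \emph{frozen} mode it approximates $\hat g(\vartheta)$ at a given $\vartheta$. In \emph{free} mode it approximates the solution of $\hat g(\theta)=b$ for a given $b$.

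\begin{algorithm}[ht]
\caption{KIPA1}\label{a:1}
\begin{algorithmic}[1]
\Require $M$ chains, $n\in\mathbb N$, and either $\vartheta$ (frozen) or $b$ (free)
\State Set every $X^i_j=\xin$, and $\theta=\vartheta$ (frozen) or $\theta=\tin$ (free). Set $z=\bar z=(\theta,X)$.
\For{$k=1,\dots,n$}
\State Put $(\tilde\theta,\tilde X)=(1-\tau)\bar z+\tau z$ and evaluate all $\nabla U(\tilde\theta,\tilde X^i_j)$.
\State In frozen mode put $\theta^+=\vartheta$. In free mode define $\theta^+$ by
\[
\frac1M\sum_{i,j}w_j\nabla_\theta U(\tilde\theta,\tilde X^i_j)+\mu(\theta^+-\tilde\theta)+\lambda(\theta^+-\theta)=b.
\]
\State In each chain, compute for $j=1,\dots,m$
\[
X_j^+=Y_j-(KG)_j,\qquad G_j=\nabla_xU(\tilde\theta,\tilde X_j)+\mu(X_j^+-\tilde X_j)+\lambda(X_j^+-X_j).
\]
\State Set $z\gets(\theta^+,X^+)$ and then $\bar z\gets(1-\tau)\bar z+\tau z$.
\EndFor
\State Output $\theta$ (free), or $\tilde g=M^{-1}\sum_{i,j}w_j\nabla_\theta U(\vartheta,X^i_j)$ (frozen).
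\end{algorithmic}
\end{algorithm}

Line~5 needs no new gradients. It is an affine recursion, with scalar coefficients, for the two running sums $\sum_{l<j}G_l$ and $\sum_{l<j}e^{-\gamma(t_j-t_l)}G_l$. A step therefore costs $\cO(d)$ arithmetic operations per particle, and the recursion can be parallelised by a prefix scan.

\subsection{A multilevel correction (KIPA2)}
Let $\Lambda=\log(e\kappa^5\mu R^2)$ and $\Lambda_\ell=\Lambda+3\ell$. Since $\mu R^2\ge1$, we have $1\le\Lambda\lesssim\log(eLR^2)$. A chain of \emph{level} $\ell\ge0$ has parameters $h_\ell$ and $m_\ell$, and KIPA1 is always run on it for $n_\ell$ iterations, where
\[
h_\ell=2^{-\ell}(d_\theta/d)^{1/3},\qquad m_\ell=\Big\lceil\frac{\gamma\Lambda_\ell}{\beta h_\ell}\Big\rceil,\qquad n_\ell=\Big\lceil\frac{\Lambda_\ell}\tau\Big\rceil .
\]
Given $\varepsilon>0$, let $J\ge0$ be the least integer with $Q:=8^J\ge\kappa d_\theta/(\mu\varepsilon^2)$. Put $M=\lceil\kappa\sqrt Q\rceil$ and $M_\ell=4^{-\ell}Q$.

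\begin{algorithm}[ht]
\caption{KIPA2}\label{a:2}
\begin{algorithmic}[1]
\State \emph{Pilot.} Draw $M$ chains of level $J$. Run KIPA1 in free mode with $b=0$, and call the output $\vartheta$.
\State \emph{Gradient at the pilot.} Carry out (a) and (b) simultaneously, with fresh independent randomness.
\Statex (a) For each $0\le\ell\le J$, repeat the following $M_\ell$ times independently. Draw a chain of level $\ell$ and one of level $\ell-1$ on a common path $\W$. Run KIPA1 on each, frozen at $\vartheta$, and record the difference $\tilde g_\ell-\tilde g_{\ell-1}$ of the outputs, where $\tilde g_{-1}=0$. Let $S$ be the sum over $\ell$ of the averaged differences.
\Statex (b) Draw $M$ chains of level $J$. Run KIPA1 frozen at $\vartheta$, and call the output $\tilde g$.
\State \emph{Correction.} On the chains from (b), run KIPA1 in free mode with $b=\tilde g-S$. Output the result $\hat\theta$.
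\end{algorithmic}
\end{algorithm}

\section{Nonasymptotic Analysis}\label{s:an}

We state the assumptions, outline the argument, and then give the bounds in the order in which they are used.

\subsection{Assumptions}\label{s:ass}
The following two conditions are those of \cite{kiplmc}. They are in force throughout.
\begin{assumption}\label{A1}
$U\in C^2(\R^d)$ and $\nabla^2U\succeq\mu I$ for some $\mu>0$.
\end{assumption}
\begin{assumption}\label{A2}
$\nabla U$ is $L$-Lipschitz.
\end{assumption}
No modulus of continuity is assumed for $\nabla^2U$. We will often use the standard consequences \cite{nesterov}
\begin{equation}\label{e:coco}
\langle\nabla U(z)-\nabla U(z'),z-z'\rangle\ge\max\big\{\mu\|z-z'\|^2,\ L^{-1}\|\nabla U(z)-\nabla U(z')\|^2\big\}.
\end{equation}

\subsection{The proof strategy}
The central fact is that, for all $G$ and all choices of the times $t_j$,
\begin{equation}\label{e:passive}
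\langle G,-KG\rangle_w\le\frac\mu8\|KG\|_w^2+\frac1{16L}\|G\|_w^2 .
\end{equation}
By \eqref{e:coco}, convexity of $U$ absorbs both terms on the right. The coupled equations for $\theta$ and the chains then behave like a convex problem with condition number $\kappa$, whatever the values of $h$, $m$ and $M$.

The multilevel estimator has negative weights and need not be monotone in $\theta$, so we cannot give it to the solver. We evaluate it once, at $\vartheta$, and use $\hat g$ to carry its value from $\vartheta$ to $\ts$. Apart from discretisation and solver errors, this gives
\[
\|\hat\theta-\ts\|_{L^2}\lesssim\underbrace{\mu^{-1}\|S-\nabla f(\vartheta)\|_{L^2}}_{\text{multilevel error}}+\underbrace{\kappa M^{-1/2}\|\vartheta-\ts\|_{L^2}}_{\text{transfer error}}.
\]
The pilot error is of order $M^{-1/2}$, so the transfer error is of order $M^{-1}$. Thus only $M=\cO(1/\varepsilon)$ chains of the finest level are needed, and one correction is enough.

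\subsection{Convergence bounds}

\subsubsection{Monotonicity of the estimated gradient}
\begin{proposition}\label{p:mono}
For every realisation of $M\ge1$ chains and all $\theta,\theta'$,
\begin{gather*}
\langle\hat g(\theta)-\hat g(\theta'),\theta-\theta'\rangle\ge\frac\mu2\|\theta-\theta'\|^2,\qquad
\|\hat g(\theta)-\hat g(\theta')\|\le2L\|\theta-\theta'\|,\\
\|X(\theta)-X(\theta')\|_w\le2\sqrt\kappa\,\|\theta-\theta'\|.
\end{gather*}
\end{proposition}
\begin{proof}See Appendix~\ref{b:mono}.\end{proof}

\subsubsection{Convergence of KIPA1}
\begin{proposition}\label{p:solver}
For every realisation of the chains, the output of KIPA1 in frozen mode satisfies
\begin{equation}\label{e:frozen}
\|\tilde g-\hat g(\vartheta)\|^2\le2\kappa L^2e^{-\tau n}\|X(\vartheta)-\xin\|_w^2 .
\end{equation}
If $e^{\tau n}\ge\kappa^2$, the output $\theta$ in free mode satisfies
\begin{equation}\label{e:free}
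\|\theta-\ts\|^2\lesssim\mu^{-2}\|\hat g(\ts)-b\|^2+\kappa e^{-\tau n}\big(R^2+\|X(\ts)-\xin\|_w^2\big).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{b:solver}.\end{proof}
These bounds are deterministic, so $b$ may depend on the chains.

\subsubsection{Discretisation error}
Let $D(\theta)=R+\kappa\|\theta-\tin\|$.
\begin{proposition}\label{p:disc}
Fix $\theta$. Construct $\W$ and the stationary solution of \eqref{e:sde} from the same Brownian motion, and put
\[
\Gamma=\int_{-\infty}^0\beta e^{\beta s}\,\nabla_\theta U(\theta,\X_s)\,\md s .
\]
Then $\E\Gamma=\nabla f(\theta)$ and $\E\|\Gamma-\nabla f(\theta)\|^2\le Ld_\theta$. Any chain built on $\W$, with times $t_j$ independent of these processes, satisfies
\[
\E\|g(\theta)-\Gamma\|^2\lesssim Ld_xh^3+L^2D(\theta)^2e^{-\beta T},\qquad \E\|X(\theta)-\xin\|_w^2\lesssim D(\theta)^2 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{b:disc}.\end{proof}
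Since $\Gamma$ does not depend on $h$ or $m$, this also controls the difference between two levels.

\subsubsection{Nonasymptotic analysis of KIPA2}
\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, and let $0<\varepsilon\le\sqrt{d_\theta/L}$. The output of KIPA2 satisfies
\[
\E[\|\hat\theta-\ts\|^2]^{1/2}\lesssim\varepsilon .
\]
With $\bar d=d_\theta^{2/3}(d_\theta+d_x)^{1/3}$, its number of steps $n$, its largest number of particles $N$ and its work $\mathcal W$ satisfy, on every run,
\[
n\lesssim\sqrt\kappa\,\log\frac{e\,d_\theta R^2}{\varepsilon^2},\qquad
N\lesssim\frac{\kappa^3\Lambda\,\bar d}{\mu\varepsilon^2},\qquad
\mathcal W\lesssim\frac{\kappa^{7/2}\Lambda^2\,\bar d}{\mu\varepsilon^2}.
\]
Here $\Lambda\lesssim\log(eLR^2)$ does not depend on $\varepsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{b:main}.\end{proof}

\begin{remark}
The gain in steps does not rely on larger batches. Splitting each batch into pieces of size at most $P$ gives at most $n+\mathcal W/P$ steps. With the batch size $P=\lceil d_\theta/(\mu\varepsilon^2)\rceil$ of KIPLMC1, this is
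\[
\cO\Big(\sqrt\kappa\,\log\frac{e\,d_\theta R^2}{\varepsilon^2}+\kappa^{7/2}\Lambda^2\Big(1+\frac{d_x}{d_\theta}\Big)^{1/3}\Big).
\]
The dependence on $\varepsilon$ is still logarithmic.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
\hline
 & steps & work\\\hline
KIPLMC1 \cite{kiplmc} & $\tO(d_x^{1/2}\varepsilon^{-1})$ & $\tO(d_\theta d_x^{1/2}\varepsilon^{-3})$\\
Sampler of \cite{sphmc} applied to \eqref{e:gibbs} & $\tO(d_x^{1/6}\varepsilon^{-1/3})$ & $\tO(d_\theta d_x^{1/6}\varepsilon^{-7/3})$\\
Sampler of \cite{cloud} inside gradient descent & $\tO(d_x^{1/5})$ & $\tO(d_\theta d_x^{1/5}\varepsilon^{-2})$\\
Sampler of \cite{guo} applied to \eqref{e:gibbs}, any $\nu>0$ & $\cO_\nu((d/\varepsilon)^\nu)$ & $\cO_\nu(d_\theta d^\nu\varepsilon^{-2-\nu})$\\
KIPA2 & $\cO(\log(d/\varepsilon))$ & $\cO(\bar d\,(\log d)^2\,\varepsilon^{-2})$\\\hline
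\end{tabular}
\caption{Cost of error $\varepsilon$ for fixed $\mu,L$ and $R$ polynomial in $d$. The middle rows are indicative: they come from substituting the cited sampling bounds, and the guarantees of \cite{cloud,guo} yield error bounds in probability.}\label{tab}
\end{table}

\begin{remark}\label{r:limits}
In Table~\ref{tab}, KIPA2 has the fewest steps, and the least work as $\varepsilon\to0$. It does not have the least work in every regime. For $d_x\gg d_\theta$ and moderate $\varepsilon$, the middle rows have a better power of $d_x$. The power of $\kappa$ in our work bound is also larger than that of KIPLMC1.
\end{remark}

\subsubsection{Optimality of the number of steps}
\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge4000$, $r>0$, $0<\varepsilon\le r/\kappa^2$, $N\ge1$ and $d_\theta\ge C(r/\varepsilon)^5\log(eN)$. Suppose a randomised algorithm takes $n$ steps, each with at most $N$ evaluations of $(U,\nabla U)$. Suppose it has root mean square error at most $\varepsilon$ for every $U$ that satisfies Assumptions~\ref{A1} and~\ref{A2} and $\|\nabla U(0,0)\|\le\mu r$. Then $n\ge c\sqrt\kappa\log(r/\varepsilon)$.
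\end{theorem}
\begin{proof}See Appendix~\ref{b:lower}.\end{proof}
For example, take $\mu=r=d_x=1$ and let $d_\theta$ be a large constant multiple of $\varepsilon^{-6}$. Then $N$ in Theorem~\ref{t:main} is polynomial in $1/\varepsilon$, and the two bounds on $n$ agree up to an absolute constant.

\section{Conclusions}
For smooth, strongly log-concave models, the marginal likelihood can be maximised in the number of steps of an accelerated gradient method, with total work at the Monte Carlo rate. The results here are theoretical, and we have not tuned the constants. Two questions remain open. The first is how far the factors $\kappa^{7/2}$ and $d_x^{1/3}$ in the work can be lowered while both rates are kept. The second is the optimal number of steps for small $d_\theta$, a case that Theorem~\ref{t:lower} does not cover.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Preliminary results}

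We need some posterior moment bounds, an energy inequality for the chains, and a convergence lemma for the accelerated iteration.

\begin{lemma}[Posterior moments]\label{l:mom}
The function $f$ has a unique minimiser $\ts$, and $\|\ts-\tin\|\le R$. For $X\sim\pi_\theta$ we have $\E\nabla_\theta U(\theta,X)=\nabla f(\theta)$ and
\[
\E\|\nabla_\theta U(\theta,X)-\nabla f(\theta)\|^2\le Ld_\theta,\qquad
\E\|\nabla_xU(\theta,X)\|^2\le Ld_x,\qquad \|X-\xin\|_{L^2}\le D(\theta).
\]
\end{lemma}
\begin{proof}
Marginals of log-concave functions are log-concave \cite{prekopa}. Applied to $e^{-U+\mu\|\theta\|^2/2}$, this shows that $f$ is $\mu$-strongly convex. The bounded Hessian and the Gaussian tails justify differentiation under the integral and integration by parts. Hence $\nabla f=\E\nabla_\theta U$ and
\[
\operatorname{Cov}(\nabla_\theta U)=\E\nabla^2_{\theta\theta}U-\nabla^2f\preceq LI,\qquad
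\E\|\nabla_xU\|^2=\E\operatorname{tr}\nabla^2_{xx}U\le Ld_x,\qquad \E\langle\nabla_xU,X-\xin\rangle=d_x .
\]
By the last identity and \eqref{e:coco}, the number $t=\|X-\xin\|_{L^2}$ satisfies $\mu t^2\le d_x+\|\nabla_xU(\theta,\xin)\|\,t$. Therefore $t\le\sqrt{d_x/\mu}+\|\nabla_xU(\theta,\xin)\|/\mu\le D(\theta)$.

At $\theta=\ts$ we also have $\E\nabla_\theta U=0$. The same argument then applies to $t=\|(\ts,X)-(\tin,\xin)\|_{L^2}$, with the full gradient at $(\tin,\xin)$, and gives $t\le R$.
\end{proof}

For one chain, let $(BG)_j=\frac\eta\gamma\sum_{l<j}e^{-\gamma(t_j-t_l)}G_l$, so that $-(KG)_j=-\frac\eta\gamma\sum_{l<j}G_l+(BG)_j$. Note that $\beta\eta=h/(1200\kappa)$.

\begin{lemma}[Energy inequality]\label{l:energy}
Suppose that vectors in $\R^{d_x}$ satisfy, for $j\in[m]$,
\[
p_{j+1}=p_j-\frac\eta\gamma G_j+\xi_j,\qquad \Delta_j=p_j+(BG)_j+r_j .
\]
Then
\[
\langle G,\Delta\rangle_w\le\frac\mu8\|\Delta\|_w^2+\frac{\|G\|_w^2}{16L}+\gamma^2\|r\|_w^2+\frac\gamma\eta\Big(\frac{w_1}2\|p_1\|^2+\langle p,\xi\rangle_w+\|\xi\|_w^2\Big).
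\]
Taking $p_1=0$ and $\xi=r=0$ gives \eqref{e:passive}.
\end{lemma}
\begin{proof}
We have $t_j-t_{j-k}\ge(k-1)\eta$ and $w_j=e^{\beta\eta k}w_{j-k}$. Young's convolution inequality therefore gives
\[
\|BG\|_w\le\frac\eta\gamma\sum_{k\ge1}e^{\beta\eta k/2-h(k-1)}\,\|G\|_w\le\frac\eta\gamma\cdot\frac3h\,\|G\|_w=\frac3{\gamma^2}\|G\|_w .
\]
Squaring the recursion for $p$ yields
\[
\langle G_j,p_j\rangle\le\frac\gamma{2\eta}\big(\|p_j\|^2-\|p_{j+1}\|^2\big)+\frac\eta\gamma\|G_j\|^2+\frac\gamma\eta\big(\langle p_j,\xi_j\rangle+\|\xi_j\|^2\big).
\]
Multiply by $w_j$ and sum by parts. Since $w_j-w_{j-1}\le\beta\eta w_j$, $\gamma\beta=\mu/12$ and $\eta\le1/\gamma$,
\[
\langle G,p\rangle_w\le\frac\mu{24}\|p\|_w^2+\frac{\|G\|_w^2}{\gamma^2}+\frac\gamma\eta\Big(\frac{w_1}2\|p_1\|^2+\langle p,\xi\rangle_w+\|\xi\|_w^2\Big).
\]
Moreover,
\[
\frac\mu{24}\|p\|_w^2\le\frac\mu8\Big(\|\Delta\|_w^2+\frac9{\gamma^4}\|G\|_w^2+\|r\|_w^2\Big),\qquad
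\langle G,BG+r\rangle_w\le\frac4{\gamma^2}\|G\|_w^2+\frac{\gamma^2}4\|r\|_w^2 .
\]
Add these bounds. The coefficient of $\|G\|_w^2$ is at most $6/\gamma^2\le1/(16L)$, and that of $\|r\|_w^2$ is at most $\gamma^2$.
\end{proof}

\begin{lemma}[Accelerated iteration]\label{l:acc}
Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient on a Euclidean space, and let $z_*$ be any point. Given a sequence $(z_k)$, put $\bar z_0=z_0$ and
\begin{gather*}
\tilde z_k=(1-\tau)\bar z_k+\tau z_k,\qquad \bar z_{k+1}=(1-\tau)\bar z_k+\tau z_{k+1},\\
v_k=\nabla F(\tilde z_k)+\mu(z_{k+1}-\tilde z_k)+\lambda(z_{k+1}-z_k)-\nabla F(z_*).
\end{gather*}
Suppose that for every $k$,
\begin{equation}\label{e:hyp}
\langle v_k,z_{k+1}-z_*\rangle\le\frac\mu8\|z_{k+1}-z_*\|^2+\frac{\|v_k\|^2}{16L}.
\end{equation}
Then $\|z_n-z_*\|^2\le2\kappa e^{-\tau n}\|z_0-z_*\|^2$.
\end{lemma}
\begin{proof}
Let $\Phi(z)=F(z)-F(z_*)-\langle\nabla F(z_*),z-z_*\rangle-\frac\mu2\|z-z_*\|^2$. It is convex, has an $L$-Lipschitz gradient, and attains its minimum $0$ at $z_*$. Write $a=\nabla\Phi(\tilde z_k)$, $u_k=z_k-z_*$ and $\delta=z_{k+1}-z_k$. Then $v_k=a+\mu u_{k+1}+\lambda\delta$ and
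\[
\bar z_{k+1}-\tilde z_k=\tau\delta=(1-\tau)(\bar z_k-\tilde z_k)+\tau(z_*-\tilde z_k)+\tau u_{k+1}.
\]
Convexity gives $\Phi(\tilde z_k)+\langle a,\bar z_k-\tilde z_k\rangle\le\Phi(\bar z_k)$. Convexity and smoothness together give $\Phi(\tilde z_k)+\langle a,z_*-\tilde z_k\rangle\le-\|a\|^2/(2L)$ \cite[Theorem~2.1.5]{nesterov}. The quadratic upper bound for $\Phi$ at $\tilde z_k$ thus implies
\[
\Phi(\bar z_{k+1})\le(1-\tau)\Phi(\bar z_k)-\frac\tau{2L}\|a\|^2+\tau\langle a,u_{k+1}\rangle+\frac{L\tau^2}2\|\delta\|^2 .
\]
Next use \eqref{e:hyp}, the bound $\|v_k\|^2\le3(\|a\|^2+\mu^2\|u_{k+1}\|^2+\lambda^2\|\delta\|^2)$, and $\mu\le\lambda\le L$. They give
\[
\langle a,u_{k+1}\rangle\le\frac{3\|a\|^2}{16L}-\frac{11\mu}{16}\|u_{k+1}\|^2+\frac{3\lambda}{16}\|\delta\|^2-\frac\lambda2\big(\|u_{k+1}\|^2-\|u_k\|^2+\|\delta\|^2\big).
\]
Since $L\tau/2=\lambda/4$, the total coefficients of $\|a\|^2$ and $\|\delta\|^2$ are negative. With $\mathcal E_k=\Phi(\bar z_k)+\frac\tau2(\lambda+\mu)\|u_k\|^2$, we obtain
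\[
\mathcal E_{k+1}\le(1-\tau)\Phi(\bar z_k)+\frac{\tau\lambda}2\|u_k\|^2\le(1-\tau)\mathcal E_k ,
\]
where the last step uses $\tau(\lambda+\mu)\le\mu$. Finally, $\mathcal E_n\ge\frac\mu4\|u_n\|^2$ and $\mathcal E_0\le\big(\frac{L-\mu}2+\frac\mu2\big)\|u_0\|^2$.
\end{proof}

\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{p:mono}}\label{b:mono}
Let $\Delta=X(\theta)-X(\theta')$ and $\zeta=\hat g(\theta)-\hat g(\theta')$. Let $G$ be the corresponding difference of the forces $\nabla_xU$, so that $\Delta=-KG$ in each chain. Put $\mathcal D=\langle\zeta,\theta-\theta'\rangle+\langle G,\Delta\rangle_w$. Averaging \eqref{e:coco} over the particles and using Jensen's inequality gives
\[
\mathcal D\ge\mu\big(\|\theta-\theta'\|^2+\|\Delta\|_w^2\big),\qquad L\mathcal D\ge\|\zeta\|^2+\|G\|_w^2 .
\]
By \eqref{e:passive}, $\langle G,\Delta\rangle_w\le\frac3{16}\mathcal D$. Hence $\mathcal D\le2\langle\zeta,\theta-\theta'\rangle$, which proves the first claim. It also gives $\mathcal D\le2\sqrt{L\mathcal D}\,\|\theta-\theta'\|$, that is, $\mathcal D\le4L\|\theta-\theta'\|^2$. The other two claims follow.\qed

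\subsection{Proof of Proposition~\ref{p:solver}}\label{b:solver}
Give $z=(\theta,X)$ the squared norm $\|\theta\|^2+\|X\|_w^2$, and let $F(z)=M^{-1}\sum_{i,j}w_jU(\theta,X^i_j)$. The weights sum to one, so the Hessian of $F$ in this norm lies between $\mu$ and $L$. For equal weights this observation is in \cite[Appendix~A]{kiplmc}. The gradient in this norm is
\[
\nabla F(z)=\Big(M^{-1}\sum_{i,j}w_j\nabla_\theta U(\theta,X^i_j),\ \big(\nabla_xU(\theta,X^i_j)\big)_{i,j}\Big).
\]
In frozen mode put $\theta_*=\vartheta$. In free mode let $\theta_*$ solve $\hat g(\theta_*)=b$. This solution exists because $\hat g$ is continuous and strongly monotone. Set $z_*=(\theta_*,X(\theta_*))$.

We check \eqref{e:hyp} for the iterates of KIPA1. The parameter component contributes nothing to its left side: that component of $z_{k+1}-z_*$ vanishes in frozen mode, and that component of $v_k$ equals $b-b=0$ in free mode. In each chain, line~5 and \eqref{e:chain} show that the latent component of $z_{k+1}-z_*$ is $-K$ applied to the latent component of $v_k$. So \eqref{e:passive} implies \eqref{e:hyp}, and Lemma~\ref{l:acc} applies.

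In frozen mode, $\|\tilde g-\hat g(\vartheta)\|\le L\|z_n-z_*\|$, which gives \eqref{e:frozen}. In free mode, Proposition~\ref{p:mono} and Lemma~\ref{l:mom} give
\[
\|\theta_*-\ts\|\le\frac2\mu\|\hat g(\ts)-b\|,\qquad
\|z_0-z_*\|\le3\sqrt\kappa\,\|\theta_*-\ts\|+R+\|X(\ts)-\xin\|_w .
\]
Now \eqref{e:free} follows from $\|\theta-\ts\|\le\|z_n-z_*\|+\|\theta_*-\ts\|$ and $\kappa^2e^{-\tau n}\le1$.\qed

\subsection{Proof of Proposition~\ref{p:disc}}\label{b:disc}
Write $D=D(\theta)$, $H_s=\nabla_xU(\theta,\X_s)$ and $A_s=\nabla_\theta U(\theta,\X_s)$. Note that $d_x\le\mu D^2$. The claims about the mean and variance of $\Gamma$ follow from Lemma~\ref{l:mom} and Jensen's inequality. Since $\V_s\sim\mathcal N(0,I)$,
\begin{equation}\label{e:inc}
\|H_s\|_{L^2}\le\sqrt{Ld_x},\qquad \max\big\{\|H_s-H_{s'}\|_{L^2},\|A_s-A_{s'}\|_{L^2}\big\}\le L|s-s'|\sqrt{d_x}.
\end{equation}
Define the quadrature error $\mathcal Q_l[\phi]=\int_{I_l}\phi(s)\,\md s-\eta\,\phi(t_l)$. For a fixed function $\phi$ these errors are independent and centred, and
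\begin{equation}\label{e:quad}
\E\|\mathcal Q_l[\phi]\|^2\le\eta^2\,\E\|\phi(t_l)-\phi(s_l)\|^2 .
\end{equation}
All variables below are square integrable, because \eqref{e:chain} is a finite Lipschitz recursion.

\emph{The error equation.} Let $u=(\V_{-T}-\W_{-T})/\gamma$, so that $\E\|u\|^2\le4d_x/\gamma^2$. The difference $\V-\W$ has derivative $-\gamma(\V-\W)-H$. Integrating twice gives
\[
\X_t=\X_{-T}+\int_{-T}^t\W_s\,\md s+(1-e^{-\gamma(t+T)})u-\frac1\gamma\int_{-T}^t(1-e^{-\gamma(t-s)})H_s\,\md s .
\]
Put $\Delta_j=X_j(\theta)-\X_{t_j}$ and $G_j=\nabla_xU(\theta,X_j(\theta))-H_{t_j}$. Subtracting the last display from \eqref{e:chain} gives the relations of Lemma~\ref{l:energy}, with $p_1=\xin-\X_{-T}-u$, $\xi_j=\mathcal Q_j[H]/\gamma$ and
\begin{equation}\label{e:r}
\gamma r_j=\gamma e^{-\gamma(t_j+T)}u-\sum_{l<j}\mathcal Q_l\big[e^{-\gamma(t_j-\cdot)}H\big]+\int_{s_{j-1}}^{t_j}(1-e^{-\gamma(t_j-s)})H_s\,\md s .
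\end{equation}

\emph{The remainder terms.} The vector $p_j$ depends only on the continuous paths and on $t_1,\dots,t_{j-1}$. Hence $\E\langle p_j,\xi_j\rangle=0$. By \eqref{e:inc} and \eqref{e:quad},
\[
\frac\gamma\eta\,\E\|\xi_j\|^2\le\frac{\eta^3L^2d_x}\gamma\le h^3d_x .
\]
We have $w_j=\int_{I_j}\omega$, where $\omega(s)=\beta e^{\beta s}/(1-e^{-\beta T})$. As $\beta T\ge1$, this gives $w_j\le2\beta\eta e^{\beta s_j}$. Together with $\E\|p_1\|^2\lesssim D^2$, we obtain
\[
\frac\gamma\eta\,w_1\E\|p_1\|^2\lesssim\mu D^2e^{-\beta T}.
\]
Now consider \eqref{e:r}. Its first term has second moment at most $4d_xe^{-2h(j-1)}$, and its last term has second moment at most $h^4d_x$. For the middle term, condition on the paths and on $t_j$, so that the summands are independent and centred. For $s\in I_l$ and $\phi(s)=e^{-\gamma(t_j-s)}H_s$, the bounds \eqref{e:inc} give
\[
\|\phi(s)-\phi(s_l)\|_{L^2}\le e^{-h(j-1-l)}\big(h\sqrt{Ld_x}+L\eta\sqrt{d_x}\big)\le e^{-h(j-1-l)}\gamma h\sqrt{d_x}.
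\]
By \eqref{e:quad}, the middle term has second moment at most $h^4d_x\sum_{k\ge0}e^{-2hk}\le2h^3d_x$. Since $\sum_jw_je^{-2h(j-1)}\le2w_1/h\lesssim e^{-\beta T}$, we conclude that
\[
\gamma^2\,\E\|r\|_w^2\lesssim h^3d_x+\mu D^2e^{-\beta T}.
\]

\emph{Absorption.} Let $\mathcal D=\langle G,\Delta\rangle_w$. By \eqref{e:coco} and Jensen's inequality,
\[
\mathcal D\ge\mu\|\Delta\|_w^2,\qquad L\mathcal D\ge\|G\|_w^2+\Big\|g(\theta)-\sum_jw_jA_{t_j}\Big\|^2 .
\]
The first two terms on the right in Lemma~\ref{l:energy} thus sum to at most $\frac3{16}\mathcal D$. Therefore $\E\mathcal D\lesssim h^3d_x+\mu D^2e^{-\beta T}$. In particular $\E\|\Delta\|_w^2\lesssim D^2$, and Lemma~\ref{l:mom} gives $\E\|X(\theta)-\xin\|_w^2\lesssim D^2$. The bound on $\E\mathcal D$ also shows that $g(\theta)-\sum_jw_jA_{t_j}$ has a second moment of the claimed size.

\emph{Comparison with $\Gamma$.} Since $w_j/\eta-\omega$ integrates to zero on $I_j$,
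\[
\sum_jw_jA_{t_j}-\Gamma=-\sum_j\frac{w_j}\eta\mathcal Q_j[A]+\sum_j\int_{I_j}\Big(\frac{w_j}\eta-\omega(s)\Big)(A_s-A_{s_j})\,\md s+\Big(\int_{-T}^0\omega(s)A_s\,\md s-\Gamma\Big).
\]
The first term has second moment at most $\sum_jw_j^2L^2\eta^2d_x\le2\beta\eta^3L^2d_x\le Ld_xh^3$. In the second, $|w_j/\eta-\omega|\le2\beta w_j$ on $I_j$, so its $L^2$ norm is at most $2\beta\eta^2L\sqrt{d_x}\le h^2\sqrt{Ld_x}$. The third is $e^{-\beta T}$ times the difference of two weighted averages of $A_s$, one over $[-T,0]$ and one over $(-\infty,-T]$. Each average is within $LD$ of $\nabla_\theta U(\theta,\xin)$ in $L^2$, so this term has $L^2$ norm at most $2LDe^{-\beta T}$.\qed

\subsection{Proof of Theorem~\ref{t:main}}\label{b:main}
The condition on $\varepsilon$ gives $\kappa^2\le Q\le8\kappa d_\theta/(\mu\varepsilon^2)$, and hence $\kappa\le M\le Q$. Put
\[
\varepsilon_0^2=\frac{Ld_\theta}{\mu^2Q}\le\varepsilon^2,\qquad \sigma(\theta)^2=L\big(d_\theta+\mu\|\theta-\ts\|^2\big).
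\]

\emph{Error at one level.} Lemma~\ref{l:mom} gives $D(\theta)\le\kappa(2R+\|\theta-\ts\|)$. By the definition of $\Lambda_\ell$ and by $\mu R^2\ge1$,
\begin{equation}\label{e:key}
\kappa^2L^2D(\theta)^2e^{-\Lambda_\ell}\lesssim8^{-\ell}\sigma(\theta)^2 .
\end{equation}
At level $\ell$ we have $\beta T\ge\Lambda_\ell$, $\tau n_\ell\ge\Lambda_\ell$ and $h_\ell^3d_x\le8^{-\ell}d_\theta$. Let $g_\ell(\theta)$ be the estimate \eqref{e:chain} of one such chain, and let $\tilde g_\ell(\theta)$ be the output of KIPA1 frozen at $\theta$. Proposition~\ref{p:disc}, \eqref{e:frozen} and \eqref{e:key} give
\begin{equation}\label{e:level}
\E\|g_\ell(\theta)-\Gamma\|^2+\E\|\tilde g_\ell(\theta)-g_\ell(\theta)\|^2\lesssim8^{-\ell}\sigma(\theta)^2 .
\end{equation}
In particular, $\bar g(\theta):=\E g_J(\theta)$ satisfies
\begin{equation}\label{e:bias}
\|\bar g(\theta)-\nabla f(\theta)\|^2\lesssim\sigma(\theta)^2/Q .
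\end{equation}
We also have $e^{\tau n_J}\ge\kappa^2$. So \eqref{e:free}, Proposition~\ref{p:disc} and \eqref{e:key} show that the output $\theta$ of either free run satisfies
\begin{equation}\label{e:root}
\E\|\theta-\ts\|^2\lesssim\mu^{-2}\,\E\|\hat g(\ts)-b\|^2+\varepsilon_0^2 .
\end{equation}

\emph{The pilot.} At $\ts$ the variable $\Gamma$ is centred, with second moment at most $Ld_\theta$. By \eqref{e:level} and \eqref{e:bias}, $\E\|\hat g(\ts)\|^2\lesssim Ld_\theta(M^{-1}+Q^{-1})$. Hence \eqref{e:root} yields
\begin{equation}\label{e:pilot}
\E\|\vartheta-\ts\|^2\lesssim\frac QM\,\varepsilon_0^2=\frac{\kappa d_\theta}{\mu M}\le\frac{d_\theta}\mu,
\qquad\text{so that}\qquad \frac{\E\,\sigma(\vartheta)^2}Q\lesssim\mu^2\varepsilon_0^2 .
\end{equation}

\emph{The multilevel estimator.} Condition on $\vartheta$. The mean of $S$ telescopes to that of $\tilde g_J(\vartheta)$, so its squared bias is $\lesssim\sigma(\vartheta)^2/Q$ by \eqref{e:level}. The two chains of a pair can be compared with the same $\Gamma$. Thus $\tilde g_\ell-\tilde g_{\ell-1}$ has variance $\lesssim8^{-\ell}\sigma(\vartheta)^2$ for $\ell\ge1$. The same holds for $\ell=0$, by the variance bound for $\Gamma$. Since $\sum_\ell8^{-\ell}/M_\ell\le2/Q$, independence and \eqref{e:pilot} give
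\begin{equation}\label{e:S}
\E\|S-\nabla f(\vartheta)\|^2\lesssim\mu^2\varepsilon_0^2 .
\end{equation}

\emph{The correction.} From now on $\hat g$ refers to the chains drawn in part (b), which are independent of $\vartheta$. With $b=\tilde g-S$,
\begin{align*}
\hat g(\ts)-b={}&\big[\hat g(\ts)-\hat g(\vartheta)-\bar g(\ts)+\bar g(\vartheta)\big]\\
&+\bar g(\ts)+\big[\nabla f(\vartheta)-\bar g(\vartheta)\big]+\big[\hat g(\vartheta)-\tilde g\big]+\big[S-\nabla f(\vartheta)\big].
\end{align*}
The chains do not interact in frozen mode, so $\hat g(\vartheta)-\tilde g$ is an average of single-chain errors. Each term on the second line therefore has second moment $\lesssim\mu^2\varepsilon_0^2$, by \eqref{e:level}, \eqref{e:bias}, \eqref{e:pilot} and \eqref{e:S}.

Given $\vartheta$, the first bracket is the centred average of the $M$ independent vectors $g^i(\ts)-g^i(\vartheta)$. By Proposition~\ref{p:mono}, each has norm at most $2L\|\vartheta-\ts\|$. The second moment of this bracket is thus at most
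\[
\frac{4L^2}M\,\E\|\vartheta-\ts\|^2\lesssim\frac{L^2Q}{M^2}\,\varepsilon_0^2\le\mu^2\varepsilon_0^2 .
\]
Now \eqref{e:root} gives $\E\|\hat\theta-\ts\|^2\lesssim\varepsilon_0^2\le\varepsilon^2$.

\emph{The cost.} There are at most $3n_J+2$ steps, counting one to compute $R$ and one for the frozen outputs. We have $n_J\lesssim\sqrt\kappa(\Lambda+J)$. Since $d_\theta R^2/\varepsilon^2\ge LR^2\ge\kappa$,
\[
\Lambda+J\lesssim\log\frac{8e\kappa^6d_\theta R^2}{\varepsilon^2}\lesssim\log\frac{e\,d_\theta R^2}{\varepsilon^2}.
\]
Next, $m_\ell\lesssim\kappa h_0^{-1}2^\ell\Lambda_\ell$ and $\Lambda_\ell\le(1+3\ell)\Lambda$. For $a\in\{0,1\}$ it follows that
\begin{align*}
\sum_{\ell=0}^JM_\ell\,m_\ell\,n_\ell^a&\lesssim\kappa^{1+a/2}\Lambda^{1+a}\,\frac Q{h_0}\sum_{\ell\ge0}2^{-\ell}(1+3\ell)^2,\\
M\,m_J\,n_J^a&\lesssim\kappa^{2+a/2}\Lambda^{1+a}\,\frac Q{h_0}\,2^{-J/2}(1+3J)^2 .
\end{align*}
Both right sides are $\lesssim\kappa^{2+a/2}\Lambda^{1+a}Q/h_0$, and $Q/h_0\lesssim\kappa\bar d/(\mu\varepsilon^2)$. The coarser chain of a pair costs no more than the finer one. The case $a=0$ therefore bounds $N$, and the case $a=1$ bounds $\mathcal W$.\qed

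\subsection{Proof of Theorem~\ref{t:lower}}\label{b:lower}
We use Nesterov's quadratic chain, flattened near zero and randomly rotated as in \cite{ws}. Take $U(\theta,x)=\mu r^2u(\theta/r)+\frac\mu2\|x\|^2$, so that $\ts/r$ minimises $u$. By scaling we may assume $\mu=r=1$.

\emph{The instance.} Let $a=\kappa/4000\ge1$, and let $q\in(0,1)$ solve $a(1-q)^2=q$. Then $q>1/3$ and $(3a)^{-1/2}\le\log(1/q)\le2a^{-1/2}$. Let $k$ be the largest integer with $q^k/a\ge5\varepsilon$, and put $\delta=\varepsilon/(4a\sqrt k)$. Since $\varepsilon\le\kappa^{-2}$,
\[
\sqrt\kappa\log(1/\varepsilon)\lesssim k\lesssim\varepsilon^{-1},\qquad \delta^{-2}\lesssim\varepsilon^{-4}.
\]
Choose an even $C^2$ function $\phi$ that vanishes on $[-\delta,\delta]$, with $0\le\phi''\le1$ and with $\phi''=1$ outside $[-2\delta,2\delta]$. Then $|\phi'(t)-t|\le2\delta$. Choose a $C^2$ function $\chi$ with $0\le\chi''\le1$, with $\chi(t)=0$ for $t\le-1$, and with $\chi(t)=t$ for $t\ge1$. For uniformly random orthonormal vectors $o_1,\dots,o_k$, write $c_0=1/a$ and $c_j=\langle o_j,\theta\rangle$, and define
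\[
v=\sum_{j=1}^k\phi(c_j-c_{j-1})+(1-q)\phi(c_k),\qquad \varrho=3\|\theta\|^2-13,\qquad u=\tfrac12\|\theta\|^2+a\big(\varrho+\chi(v-\varrho)\big).
\]
We have $0\preceq\nabla^2v\preceq4I$, $\|\nabla v(0)\|\le1/a$ and $0\le v\le1+\frac52\|\theta\|^2$. Hence $u=\frac12\|\theta\|^2+av$ for $\|\theta\|\le2$, and $u=\frac12\|\theta\|^2+a\varrho$ for $\|\theta\|\ge6$. Moreover,
\[
\nabla^2u=I+a\big(6(1-\chi')I+\chi'\nabla^2v+\chi''\,\nabla(v-\varrho)\nabla(v-\varrho)^\intercal\big).
\]
The last term vanishes unless $\|\theta\|\le6$, and there $\|\nabla(v-\varrho)\|\le61$. Thus $I\preceq\nabla^2u\preceq\kappa I$ and $\|\nabla u(0)\|\le1$, so the instance is admissible.

\emph{Its minimiser.} The point $\theta^\circ=a^{-1}\sum_jq^jo_j$ has norm at most $1$. If $\phi'$ were the identity, $\nabla u(\theta^\circ)$ would vanish by the choice of $q$. Therefore
\[
\|\ts-\theta^\circ\|\le\|\nabla u(\theta^\circ)\|\le4a\delta\sqrt k=\varepsilon .
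\]
This gives $\langle o_k,\ts\rangle\ge4\varepsilon$ and $\|\ts\|\le2$. In particular, we may project the algorithm's output onto the ball of radius $6$.

\emph{Each step reveals one direction.} Suppose $n<k$. Let $u_t$ be defined like $u$, with $v$ replaced by $\sum_{j\le t}\phi(c_j-c_{j-1})$. It depends only on $o_1,\dots,o_t$. The functions $u$ and $u_t$ have the same value and gradient at $\theta$ if $\|\theta\|\ge6$, or if $|c_j|\le\delta/2$ for all $j\ge t$.

Run the algorithm with step $t$ answered by $u_t$, and treat its output as a query of step $n+1$. The queries of step $t$ depend only on $o_1,\dots,o_{t-1}$ and the algorithm's own randomness. Given these, each $o_j$ with $j\ge t$ is uniform on the unit sphere of a space of dimension at least $d_\theta/2$. By the spherical cap bound, a query with $\|\theta\|\le6$ has $|c_j|>\delta/2$ with probability at most $2\exp(-d_\theta\delta^2/576)$.

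There are at most $Nk^2$ such events. For $C$ large enough, none occurs with probability at least $1/2$. In that case this run coincides with the run on $u$, and the output is at distance at least $4\varepsilon-\delta/2\ge3\varepsilon$ from $\ts$. The mean square error, averaged over the $o_j$, then exceeds $\varepsilon^2$. This is a contradiction, so $n\ge k$.\qed

\end{document}
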